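\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Jo}{J_{\mathrm{out}}}
\newcommand{\Jc}{J_{\mathrm{ctl}}}

\title{The Steering Dimension of a Matrix\\
and a Modulo-Four Obstruction to Vanishing Controls\\[0.5em]
\rule{0.85\textwidth}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puig's Steering Criterion asks that the output of a linear system be moved exactly between arbitrary values by an initial perturbation that vanishes along a sequence of horizons. For every real or complex matrix, we determine from the Jordan form how many outputs can be steered when the channels are freely chosen. Apart from dimension and growth there is one obstruction. It depends on the sizes of the odd Jordan blocks modulo four and on coincidences $\lambda^m=\pm\mu^m$ between eigenvalues. For matrices whose eigenvalues lie in the ground field, a second formula counts the outputs that can be steered at all large horizons. We also find the best exponential decay rate of the controls over all horizons, except for real matrices whose two middle eigenvalues have equal modulus when the output dimension is half the state dimension. In particular, every residual weighted shift in dimension $d\ge2$ steers $\lfloor d/2\rfloor$ outputs through suitable channels, however small its nonzero weights are.
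\end{abstract}

\section{Introduction}

An unstable linear system amplifies small changes of its initial state. \citet{Puig2026} turned this into an exact control problem. Let $T$ act on $Z=\F^d$, where $\F\in\{\mathbb R,\mathbb C\}$, and let $Y=\F^p$. A system of \emph{channels} consists of injective linear maps $\Jo,\Jc:Y\to Z$ and a linear map $P:Z\to Y$ with $P\Jo=I$ and $P\Jc=0$. His Steering Criterion requires that
\[
PT^{n}(\Jo u+\Jc h)=v
\]
be solvable along a sequence of horizons $n$, with $h\to0$ uniformly for bounded $u$ and $v$.

Puig studied two families. The first consists of the wrapped weighted shifts $We_j=w_je_{j-1\bmod d}$, with $\Omega=\prod_jw_j\ne0$. When $|\Omega|>1$, he showed that the largest steerable output dimension is $\lfloor d/2\rfloor$. The second consists of the real residual shifts $R=I+W$ with $\Omega<0$. Here he fixed channels adapted to the rotation planes, and proved that they steer exactly when the chosen planes expand and their angles satisfy a parity condition. To use all planes one needs $|\Omega|^{1/d}$ to exceed a threshold that tends to $2$ as $d\to\infty$.

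We ask which obstructions belong to the operator and which to the channels. How many outputs can a given matrix steer if the channels may be designed? For classical controllability the corresponding design problem has a familiar answer: the least number of inputs is the largest geometric multiplicity of an eigenvalue, as follows from the test of \citet{Hautus1969}. One might expect a similar answer here. Steering requires $2p\le d$, at least $p$ unbounded singular values of $T^n$, and $p\le\operatorname{rank}(T-\lambda I)$ for every $\lambda$, because $PT^n\Jc=P(T^n-\lambda^nI)\Jc$.

These conditions suffice for diagonalizable matrices, but not in general. Write $\mathcal J_\ell(\lambda)$ for a Jordan block of size $\ell$. For odd $\ell\ge3$, the matrix $\mathcal J_\ell(2)\oplus[2]$ passes all three tests with $p=d/2$. Yet it steers $d/2$ outputs if and only if $\ell\equiv3\pmod4$. Theorem~\ref{thm:main} gives the exact answer for every matrix, and shows that a generic output map attains it. Theorem~\ref{thm:all} gives the answer when all large horizons must work, provided the eigenvalues lie in $\F$. Theorem~\ref{thm:rate} gives the optimal exponential rate over all horizons, apart from one borderline real case with $2p=d$. For residual shifts, both the threshold and the parity condition disappear once the channels are free (Theorem~\ref{thm:shift}).

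The proofs reduce steering to the question of whether a subspace can be disjoint from its own limit under iteration. Such limits are classical in the study of subspace iteration \citep{ParlettPoole1973} and Riccati flows \citep{Shayman1986}; see \citet{Cano2026} for recent work on limit sets in flag manifolds. We borrow two tools. Limits of rescaled graphs of operators are the basis of the theory of hinges \citep{Neretin2000}. The use of $SL_2$ to describe high powers of a unipotent operator is familiar from Hodge theory \citep{Schmid1973}. We have not found the disjointness problem, or the formulas below, in earlier work.

We use Euclidean norms. Given channels, put $A_n=PT^n\Jo$ and $G_n=PT^n\Jc$. When $G_n$ is invertible, the unique control is $h=G_n^{-1}(v-A_nu)$, and we define its cost by
\[
\kappa_n=\|G_n^{-1}\|+\|G_n^{-1}A_n\|.
\]
Otherwise we put $\kappa_n=\infty$. By \citet[Theorem~2.2]{Puig2026}, the Steering Criterion holds along some sequence exactly when $\liminf\kappa_n=0$.

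\begin{definition}[Steering with free channels]
Let $p\ge1$. The operator $T$ \emph{steers $p$ outputs} if $\liminf\kappa_n=0$ for some channels with $Y=\F^p$. It does so \emph{at all horizons} if $\lim\kappa_n=0$ for some such channels.
\end{definition}

\section{Steering and Limits of Subspaces}

\paragraph{Eliminating the source and control channels.}
Put $M=T^\top$, which has the same Jordan form as $T$. For $P$ of rank $p$, put $L=\operatorname{ran}P^\top$. We say that $L$ is \emph{expanded} along $(n_k)$ if
\[
\min\{\|M^{n_k}x\|:x\in L,\ \|x\|=1\}\longrightarrow\infty.
\]
In that case $M^{n_k}L$ eventually lies in the compact Grassmannian of $p$-dimensional subspaces, where we take its limits.

\begin{lemma}[Subspace form of the criterion]\label{lem:escape}
\leavevmode
\begin{enumerate}
\item[\rm(a)] If $\kappa_{n_k}\to0$, then $L$ is expanded along $(n_k)$, and every limit point of $M^{n_k}L$ is contained in $H=\ker\Jo^\top$, which is a complement of $L$. If $\kappa_n\to0$, the span $\widehat U\subseteq H$ of all limit points of $M^nL$ is $M$-invariant.
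\item[\rm(b)] Let $P$ have rank $p$, and let $U$ be a $p$-dimensional subspace with $L\cap U=0$. Then $P$ can be completed to channels such that $\kappa_{n_k}\to0$ whenever $L$ is expanded along $(n_k)$ and $M^{n_k}L\to U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Jo^\top P^\top=I$, we have $Z=L\oplus H$. For $x=P^\top y$ we have $G_n^\top y=\Jc^\top M^nx$ and $A_n^\top y=\Jo^\top M^nx$. Hence, whenever $\kappa_n<\infty$,
\begin{equation}\label{eq:basic}
\|x\|+\|\Jo^\top M^nx\|\le C\kappa_n\|M^nx\|\qquad(x\in L),
\end{equation}
with $C$ depending only on the channels. This proves the first assertion. If $y=\lim M^{n_k}x_k$ with $x_k\in L$, then $My=\lim M^{n_k+1}x_k$ lies in a limit point of $M^{n_k+1}L$. This proves the second.

(b) Let the columns of $V$ be a basis of $U$. The $2p$ rows of $P$ and $V^\top$ are independent, so we can solve
\[
P\Jo=I,\qquad V^\top\Jo=0,\qquad P\Jc=0,\qquad V^\top\Jc=I.
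\]
Choose basis matrices $V_k\to V$ for $M^{n_k}L$, and write $M^{n_k}P^\top=V_kB_k$. Expansion gives $\|B_k^{-1}\|\to0$. Since $G_{n_k}=B_k^\top V_k^\top\Jc$ and $V_k^\top\Jc\to I$, we obtain $\|G_{n_k}^{-1}\|\to0$. Moreover,
\[
G_{n_k}^{-1}A_{n_k}=(V_k^\top\Jc)^{-1}V_k^\top\Jo\longrightarrow0.\qedhere
\]
\end{proof}

\paragraph{A factorization of the powers.}
Jordan blocks are always taken over $\mathbb C$. A block $b$ has size $\ell_b$ and eigenvalue $\mu_b$. We call it \emph{odd} if $\ell_b$ is odd, and then give it the sign
\[
\varepsilon_b=(-1)^{(\ell_b-1)/2}.
\]
The following standard $SL_2$ computation is carried out in Appendix~\ref{app:sl2}.

\begin{lemma}[Factorization of powers]\label{lem:factor}
There are operators $\Theta,F,D_n,E_n$ on $Z$, with $E_n\to I$, such that
\[
M^n=E_n\Theta^nFD_nE_n\qquad(n\ge d).
\]
On the nilpotent part of $M$ we have $\Theta=F=I$ and $D_n=0$. Each block of size $\ell$ with eigenvalue $\mu\ne0$ has a basis $v_0,\dots,v_{\ell-1}$ in which
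\[
\Theta v_j=\frac{\mu}{|\mu|}v_j,\qquad
Fv_j=(-1)^{\ell-1-j}v_{\ell-1-j},\qquad
D_nv_j=|\mu|^nn^{2j-\ell+1}v_j.
\]
If $\F=\mathbb R$, these bases are real for real $\mu$ and come in conjugate pairs otherwise.
\end{lemma}

We call $\omega=2j-\ell+1$ the \emph{weight} of $v_j$, and $(|\mu|,\omega)$ its \emph{level}. The nilpotent part has level $(0,0)$. A block has $\lfloor\ell/2\rfloor$ basis vectors of positive weight. An odd block $b$ also has a \emph{middle vector}, of weight zero, on which $F$ acts by $\varepsilon_b$.

The vectors of level $\alpha$ span a space defined over $\F$, so we obtain a decomposition $Z=\bigoplus_\alpha Z_\alpha$. The operator $\Theta$ preserves each summand, and $FZ_{(\rho,\omega)}=Z_{(\rho,-\omega)}$. On $Z_{(\rho,\omega)}$, the operator $D_n$ is the scalar $\delta_n(\rho,\omega)=\rho^nn^\omega$. Order the levels lexicographically, so that $\delta_n(\beta)/\delta_n(\alpha)\to0$ when $\beta<\alpha$. We write $Z_{<\alpha}$, $Z_{\le\alpha}$ and $Z_{>\alpha}$ for the corresponding sums.

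\section{The Steering Dimension of a Matrix}\label{sec:main}

For $\rho\ge1$ and integers $m\ge1$, define
\begin{align*}
a(\rho)&=\sum_{|\mu_b|=\rho}\lfloor\ell_b/2\rfloor,\\
c_m(\rho)&=\max_{z\in\mathbb C}\#\{b\text{ odd}:|\mu_b|=\rho,\ \varepsilon_b\mu_b^m=z\},
\qquad c(\rho)=\min_{m\ge1}c_m(\rho).
\end{align*}
Replacing $m$ by an odd multiple cannot decrease $c_m(\rho)$, so the minimum is attained at a power of two. The number of growing directions is
\[
d_+=\dim Z_{>(1,0)}=a(1)+\sum_{|\mu_b|>1}\ell_b.
\]
Finally, put
\[
s(T)=\min\Big\{\lfloor d/2\rfloor,\ d_+,\ \min_{\rho>1}\big(d-a(\rho)-c(\rho)\big)\Big\}.
\]

\begin{theorem}[Exact steering dimension]\label{thm:main}
Let $T$ be any operator on $\F^d$, and let $p\ge1$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $T$ steers $p$ outputs.
\item[\rm(ii)] $p\le s(T)$.
\item[\rm(iii)] Every $P$ in some nonempty Zariski open subset of $\F^{p\times d}$ can be completed to channels with $\liminf\kappa_n=0$.
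\end{enumerate}
\end{theorem}

Clearly (iii) implies (i). We prove the other two implications in turn.

\paragraph{The obstruction.}
The idea is to follow a vector and its rescaled image together. In the limit, certain coordinates of the two vectors are forced to be proportional.

\begin{proof}[Proof that (i) implies (ii)]
Real channels are also complex channels, so we may take $\F=\mathbb C$. Let $\kappa_{n_k}\to0$. Passing to a subsequence, assume that $M^{n_k}L\to U$ and $\Theta^{n_k}\to\Phi$. Lemma~\ref{lem:escape} gives $L\cap U=0$, so $2p\le d$.

If $p>d_+$, there are unit vectors $x_k\in L$ with $E_{n_k}x_k\in Z_{\le(1,0)}$. Then $M^{n_k}x_k$ is bounded, contradicting expansion. Hence $p\le d_+$.

Fix $\rho>1$. Along a further subsequence, the $p$-dimensional spaces
\[
\Gamma_k=\{(x,\rho^{-n_k}M^{n_k}x):x\in L\}
\]
converge to a $p$-dimensional space $\Gamma\subseteq L\times U$. Let $(x,y)\in\Gamma$, and choose $(x_k,y_k)\in\Gamma_k$ tending to it. Put
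\[
x_k'=E_{n_k}x_k\to x,\qquad y_k'=\Theta^{-n_k}E_{n_k}^{-1}y_k\to\Phi^{-1}y.
\]
Then $y_k'=\rho^{-n_k}FD_{n_k}x_k'$. In a block $b$ with $|\mu_b|=\rho$, the coordinate of $y_k'$ of weight $-\omega$ is therefore $\pm n_k^{\omega}$ times the coordinate of $x_k'$ of weight $\omega$. Let $k\to\infty$ in the cases $\omega>0$, $\omega<0$ and $\omega=0$. We obtain two facts about every such block:
\begin{enumerate}
\item[(A)] The coordinates of positive weight of both $x$ and $y$ vanish.
\item[(B)] If $b$ is odd, the middle coordinates satisfy $y_b=\varepsilon_b\phi_bx_b$, where $\phi_b=\lim(\mu_b/\rho)^{n_k}$.
\end{enumerate}

For each $k$, some $c(\rho)$ odd blocks of modulus $\rho$ share a value of $\varepsilon_b\mu_b^{n_k}$. One such set of blocks occurs for infinitely many $k$, and on it $\varepsilon_b\phi_b$ is a constant $z\ne0$. If the set is empty, take $z=1$. The map
\[
\Gamma\to Z,\qquad(x,y)\mapsto y-zx,
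\]
is injective because $L\cap U=0$. By (A) and (B), $a(\rho)+c(\rho)$ coordinates vanish on its range. Thus $p\le d-a(\rho)-c(\rho)$.
\end{proof}

\paragraph{Limits of regular subspaces.}
Suppose that $1\le p\le d_+$. Let $\alpha=(\rho,\omega)$ be the level for which
\[
q:=p-\dim Z_{>\alpha}\quad\text{satisfies}\quad1\le q\le\dim Z_\alpha.
\]
Then $\alpha>(1,0)$. Call a $p$-dimensional subspace $L$ \emph{regular} if $L\cap Z_{<\alpha}=0$ and $L+Z_{\le\alpha}=Z$. This is a Zariski open condition. For regular $L$, the projection $X(L)$ of $L\cap Z_{\le\alpha}$ to $Z_\alpha$ has dimension $q$. The next lemma is the usual convergence argument for subspace iteration, in the form we need.

\begin{lemma}[Limit of a regular subspace]\label{lem:limit}
A regular subspace $L$ is expanded along the full sequence of horizons. If $n_k\to\infty$ and $\Theta^{n_k}\to\Phi$, then
\[
M^{n_k}L\longrightarrow FZ_{>\alpha}\oplus\Phi FX(L).
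\]
\end{lemma}

\begin{proof}
Write $X=X(L)$ and $Z_\alpha=X\oplus X'$. Let $\Pi$ project onto $Z_{>\alpha}\oplus X$ along $Z_{<\alpha}\oplus X'$. By regularity, $\Pi$ maps $L$ isomorphically onto $Z_{>\alpha}\oplus X$. The same is then true of $E_nL$ for large $n$.

Choose a basis $f_i\in Z_{\beta_i}$ of $Z_{>\alpha}\oplus X$, and define $x_{i,n}\in L$ by $\Pi E_nx_{i,n}=f_i$. These vectors converge to a basis $(x_i)$ of $L$. We claim that
\[
\delta_n(\beta_i)^{-1}D_nE_nx_{i,n}\longrightarrow f_i.
\]
The difference $E_nx_{i,n}-f_i$ is bounded and lies in $Z_{\le\alpha}$, which settles the case $\beta_i>\alpha$. If $\beta_i=\alpha$, the left side tends to the $Z_\alpha$-component of $x_i$. Since $x_i\in L\cap Z_{\le\alpha}$, that component lies in $X$, and so equals $f_i$.

Thus $D_nE_nL\to Z_{>\alpha}\oplus X$. As every $\delta_n(\beta_i)$ tends to infinity, so does the least singular value of $D_nE_n|_L$. The operators $E_n\Theta^nF$ and their inverses are bounded for large $n$, so both assertions follow from Lemma~\ref{lem:factor}.
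\end{proof}

\begin{proof}[Proof that (ii) implies (iii)]
Keep $\alpha=(\rho,\omega)$ and $q$ as above, and write $a=a(\rho)$. Choose $m$ with $c_m(\rho)=c(\rho)$, and put $\Phi=\Theta^m$. The powers of $\Theta$ lie in a compact group, so $\Theta^{n_k}\to\Phi$ for some $n_k\to\infty$. For a $q$-dimensional subspace $X\subseteq Z_\alpha$, set
\[
U=FZ_{>\alpha}\oplus\Phi FX,\qquad V=Z_{<\alpha}\oplus X.
\]

\emph{Step 1: it suffices to find $X$ with}
\begin{equation}\label{eq:room}
\dim(U+V)\ge p+q.
\end{equation}
Consider tuples $(x_1,\dots,x_p)\in V^q\times Z^{p-q}$. By \eqref{eq:room} and $2p\le d$, some tuple is independent modulo $U$. Some tuple spans a regular $p$-dimensional subspace, namely $X\oplus Z_{>\alpha}$. Both conditions are Zariski open in a vector space, so one tuple satisfies both. Let $L$ be its span. Then $L\cap Z_{\le\alpha}$ is spanned by $x_1,\dots,x_q$, whence $X(L)=X$. Therefore
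\[
L\cap\big(FZ_{>\alpha}\oplus\Phi FX(L)\big)=0.
\]
By Cramer's rule, a basis of $X(\operatorname{ran}P^\top)$ can be written as a rational function of $P$ that is defined at this example. Regularity and the displayed condition therefore hold on a nonempty Zariski open set of maps $P$. Lemmas~\ref{lem:limit} and~\ref{lem:escape}(b) now give (iii).

\emph{Step 2: the case $\omega\ne0$.}
The space $U+V$ contains every level of modulus other than $\rho$, and every level $(\rho,\omega')$ with $\omega'<|\omega|$. It also contains a $q$-dimensional subspace of $Z_{(\rho,|\omega|)}$, namely $X$ or $\Phi FX$. Hence $\dim(U+V)\ge d-a+q$. Since $a\le d/2$ and $p\le d/2$, every $X$ satisfies \eqref{eq:room}.

\emph{Step 3: the case $\omega=0$.}
Now $\rho>1$. Put $\sigma=\dim Z_\alpha$ and $g=\Phi F|_{Z_\alpha}$. Counting levels as before gives
\[
\dim(U+V)=d-a-\sigma+\dim(X+gX).
\]
It is thus enough to arrange that
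\begin{equation}\label{eq:middle}
\dim(X+gX)\ge q+t,\qquad\text{where }t=\max(0,\,p+a+\sigma-d).
\end{equation}
We have
\begin{equation}\label{eq:t}
t\le q,\qquad t\le\sigma-q,\qquad t\le\sigma-c(\rho).
\end{equation}
Indeed, let $d'$ count the eigenvalues of modulus greater than $\rho$, with multiplicity. Then $p=d'+a+q$ and $d\ge d'+2a+\sigma$, which give the first inequality. The second follows from $p+a+q\le2p\le d$, and the third from $p\le s(T)$. In particular $2t\le\sigma$.

Over $\mathbb C$, the middle vectors $y_1,\dots,y_\sigma$ of modulus $\rho$ form an eigenbasis of $g$, with eigenvalues $\varepsilon_b(\mu_b/\rho)^m$. Each eigenvalue occurs at most $c(\rho)\le\sigma-t$ times. List equal eigenvalues consecutively. The pairs $(y_i,y_{\sigma-t+i})$, $1\le i\le t$, are then disjoint, and the two eigenvalues in each pair differ. With $z_i=y_i+y_{\sigma-t+i}$, the $2t$ vectors $z_i,gz_i$ are independent.

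When $\F=\mathbb R$, this independence says that one of finitely many real polynomials in the coordinates of the $z_i$ is nonzero. It therefore also holds for some real vectors $z_i$.

In either case, let $X_0$ be the span of the $z_i$. Since $t\le q\le\sigma-t$, we can extend $X_0$ to a $q$-dimensional space $X\subseteq Z_\alpha$ with $X\cap gX_0=0$. Then $X+gX\supseteq X\oplus gX_0$, which proves \eqref{eq:middle}.
\end{proof}

\paragraph{Ranks and growth do not determine the answer.}
For diagonalizable $T$, we have $a(\rho)=0$, and $c(\rho)$ is the largest multiplicity of an eigenvalue of modulus $\rho$. The three tests of the introduction are then sufficient.

For $T=\mathcal J_\ell(2)\oplus[2]$ with $\ell$ odd, the two signs agree exactly when $\ell\equiv1\pmod4$. Thus $\ell=1,3,5,7,9$ give $s(T)=0,2,2,4,4$. The sign can be seen directly by realizing a unipotent block as translation on the polynomials of degree at most $2j$. The polynomial $x^j(1-x/n)^j$ tends to $x^j$, while its translate by $n$ tends to $(-1)^jx^j$.

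The loss can be proportional to the dimension. The matrix $\mathcal J_5(2)^{\oplus k}\oplus2I_{3k}$ passes the three tests with $p=4k$, but steers only $2k$ outputs.

Distinct eigenvalues also interact. For $|\mu|=2$, consider $2I_2\oplus\mathcal J_3(\mu)\oplus[\mu]$ on $\mathbb C^6$. The values $\varepsilon_b\mu_b^m$ are $2^m,2^m,-\mu^m,\mu^m$. This matrix steers three outputs unless $\mu=\pm2$, in which case it steers two. No choice of channels removes the resonance at $\mu=-2$.

\section{Steering at All Horizons}

Define
\[
\widehat c(\rho)=\sum_{|\mu|=\rho}\ \max_{\varepsilon=\pm1}\#\{b\text{ odd}:\mu_b=\mu,\ \varepsilon_b=\varepsilon\},
\]
where the sum runs over distinct eigenvalues. Let $\widehat s(T)$ be given by the formula for $s(T)$ with $\widehat c$ in place of $c$.

\begin{theorem}[Steering dimension at all horizons]\label{thm:all}
If $T$ steers $p$ outputs at all horizons, then $p\le\widehat s(T)$. The converse holds when all eigenvalues of $T$ lie in $\F$, and in particular for every complex matrix.
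\end{theorem}

\begin{proof}
Suppose that $\kappa_n\to0$, and complexify. Theorem~\ref{thm:main} gives $2p\le d$ and $p\le d_+$. Fix $\rho>1$, and form $\Gamma\subseteq L\times U$ as in Section~\ref{sec:main}.

For each eigenvalue $\mu$ of modulus $\rho$, let $\varepsilon_\mu$ be a most frequent sign among its odd blocks, and put $\phi_\mu=\lim(\mu/\rho)^{n_k}$. Let $\Psi$ act by $(\varepsilon_\mu\phi_\mu)^{-1}$ on the generalized eigenspace of $\mu$, and by $1$ on those of other moduli. Then $\Psi$ is an invertible polynomial in $M$. Lemma~\ref{lem:escape}(a) gives $\Psi U\subseteq\widehat U$ and $L\cap\widehat U=0$. Hence $(x,y)\mapsto\Psi y-x$ is injective on $\Gamma$. By (A) and (B), $a(\rho)+\widehat c(\rho)$ coordinates vanish on its range. Thus $p\le\widehat s(T)$.

Conversely, let $p\le\widehat s(T)$, and suppose that the eigenvalues lie in $\F$. Then all the basis vectors of Lemma~\ref{lem:factor} lie in $Z$. We repeat the preceding construction with $\Phi=I$, choosing $X$ to be spanned by eigenvectors of $\Theta$. If $\omega\ne0$, any such $X$ satisfies \eqref{eq:room}.

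If $\omega=0$, the first two inequalities of \eqref{eq:t} are unchanged, and the third becomes $t\le\sigma-\widehat c(\rho)$. Hence there are $t$ disjoint pairs $(y_i^+,y_i^-)$ of middle vectors in $Z_\alpha$, each coming from two blocks with equal eigenvalue and opposite signs. Let $X$ be spanned by the sums $y_i^++y_i^-$ and by $q-t$ of the remaining $\sigma-2t$ middle vectors. Then $\dim(X+FX)=q+t$, so \eqref{eq:room} holds.

Step 1 now gives a regular $L$ with $X(L)=X$ that meets $U=FZ_{>\alpha}\oplus FX$ trivially. Every limit of powers of $\Theta$ preserves $FX$. By Lemma~\ref{lem:limit}, $M^nL\to U$ along the full sequence, and Lemma~\ref{lem:escape}(b) gives $\kappa_n\to0$.
\end{proof}

\paragraph{How fast can the controls vanish?}
List the eigenvalues with algebraic multiplicity, so that $|\lambda_1|\ge\dots\ge|\lambda_d|$. For $2p\le d$, put
\[
\gamma_p(T)=\max_{1\le i\le p}\frac{\max(1,|\lambda_{d-p+i}|)}{|\lambda_i|}\in(0,\infty].
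\]

\begin{theorem}[Optimal exponential rate]\label{thm:rate}
Let $1\le p\le d/2$.
\begin{enumerate}
\item[\rm(a)] All channels with $Y=\F^p$ satisfy $\limsup\kappa_n^{1/n}\ge\min(1,\gamma_p(T))$.
\item[\rm(b)] Suppose that $\gamma_p(T)<1$. Suppose also that $\F=\mathbb C$, or $2p<d$, or $|\lambda_p|>|\lambda_{p+1}|$. Then there are channels and a constant $C$ such that $\kappa_n\le n^C\gamma_p(T)^n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Complexify, and suppose that $\kappa_n\le\gamma^n$ for large $n$, where $\gamma<1$. We must show that $\gamma_p(T)\le\gamma$. Any $d-p+1$ of the listed eigenvalues form the spectrum of an $M$-invariant subspace of that dimension, which contains a nonzero $x\in L$. Applied to $\lambda_p,\dots,\lambda_d$, this observation and \eqref{eq:basic} give $\gamma|\lambda_p|\ge1$.

Next apply it to $\lambda_i,\dots,\lambda_{d-p+i}$, where $i\le p$ and $\lambda_{d-p+i}\ne0$. Put $\xi_n=\Jo^\top M^nx$. By \eqref{eq:basic}, $\limsup\|\xi_n\|^{1/n}\le\gamma|\lambda_i|$. The rational function
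\[
\sum_{n\ge0}\xi_nz^n=\Jo^\top(I-zM)^{-1}x
\]
is nonzero at $0$, because $L\cap H=0$. It vanishes at infinity, because $M$ is invertible on the chosen subspace. It therefore has a pole, necessarily at some $1/\lambda_j$ with $i\le j\le d-p+i$. Hence $|\lambda_{d-p+i}|\le\gamma|\lambda_i|$, as required.

(b) After reordering eigenvalues of equal modulus, there is a $T$-invariant subspace $N\subseteq Z$ with spectrum $\lambda_{m+1},\dots,\lambda_d$, for some $p\le m\le d-p$. This is clear over $\mathbb C$ and when $|\lambda_p|>|\lambda_{p+1}|$. When $2p<d$, it follows from the real Schur form ordered by modulus, whose diagonal blocks have size at most two.

Let $Z^\rho$ be the spectral subspace of $T$ for the circle of radius $\rho$. Choose a basis $e_i\in Z^{|\lambda_i|}$ of $Z$ whose last $d-m$ vectors span $N$. Let $P_+$ and $P_-$ read the first and the last $p$ coordinates, and let $J_+$ and $J_-$ be the corresponding inclusions. Define the channels by
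\[
P=P_++P_-,\qquad\Jo=J_-,\qquad\Jc=J_+-J_-.
\]

Below, $n$ is large and $C$ may increase from line to line. The matrix $B_n=P_+T^nJ_+$ is block diagonal according to moduli. Put $\rho=|\lambda_p|$. For each modulus $\rho'>\rho$, the block is the matrix of $T^n$ on $Z^{\rho'}$. The last block is a leading corner of the matrix of $T^n$ on $Z^\rho/(Z^\rho\cap N)$. Choose the basis of this quotient by Lemma~\ref{lem:corner}. Then $B_n$ is invertible, and the $i$th column of $B_n^{-1}$ has norm at most $n^C|\lambda_i|^{-n}$.

The $i$th row of $P_-T^n$ has norm at most $n^C|\lambda_{d-p+i}|^n$. Writing $K_n=B_n^{-1}P_-T^n$ as a sum of columns times rows, we get
\[
\|B_n^{-1}\|+\|K_n\|\le n^C\gamma_p(T)^n.
\]
The invariance of $N$ gives $P_+T^nJ_-=0$. Hence $G_n=B_n(I+K_n\Jc)$ and $A_n=B_nK_n\Jo$, and the bound on $\kappa_n$ follows.
\end{proof}

\section{Free Channels for \texorpdfstring{$R=I+W$}{R = I + W}}

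The eigenvalues of a wrapped weighted shift are the $d$ distinct roots of $\nu^d=\Omega$. For $|\Omega|>1$, Theorem~\ref{thm:main} recovers Puig's value $s(W)=\lfloor d/2\rfloor$. For the residual shift, no condition on the size of $\Omega$ is needed.

\begin{theorem}[Steering dimension of residual shifts]\label{thm:shift}
Let $W$ be a wrapped weighted shift on $\F^d$ with nonzero weights, and let $R=I+W$.
\begin{enumerate}
\item[\rm(a)] $R$ steers $p\ge1$ outputs if and only if $2p\le d$.
\item[\rm(b)] Let $\F=\mathbb R$ and $1\le p\le d/2$. If $2p=d$ and $(-1)^p\Omega>0$, then $R$ does not steer $p$ outputs at all horizons. In every other case it does, and the least possible value of $\limsup\kappa_n^{1/n}$ is $\gamma_p(R)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=|\Omega|^{1/d}$. The eigenvalues $1+\nu$ of $R$ are simple, and
\begin{equation}\label{eq:modulus}
|1+\nu|^2=1+r^2+2\operatorname{Re}\nu.
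\end{equation}
At least $\lfloor d/2\rfloor$ of the equally spaced numbers $\nu$ have $\operatorname{Re}\nu\ge0$, so $d_+\ge\lfloor d/2\rfloor$. Also $a(\rho)=0$ and $c(\rho)\le c_1(\rho)\le1$. Theorem~\ref{thm:main} gives (a).

For (b), first exclude the exceptional case. If $2p=d$, then no $\nu$ is purely imaginary. Exactly $p$ of them have positive real part, so $|\lambda_p|>|\lambda_{p+1}|$. By \eqref{eq:modulus}, at most two eigenvalues share a modulus. Hence $|\lambda_i|>|\lambda_{d-p+i}|$ whenever $d-p\ge2$, and the remaining case $d=2$ is covered by the gap just found. Since $|\lambda_p|>1$, we have $\gamma_p(R)<1$, and Theorem~\ref{thm:rate} applies.

Now let $2p=d$ and $(-1)^p\Omega>0$, and suppose that $\kappa_n\to0$. By Lemma~\ref{lem:escape}(a), $M^nL\to H$, where $H$ is a real invariant complement of $L$ of dimension $p$. If $p$ is odd, then $\Omega<0$ and $M$ has no real eigenvalue. It then has no invariant subspace of odd dimension, a contradiction.

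If $p$ is even, the real eigenvalues are $1\pm r$, with eigenvectors $v_\pm$. Their moduli are strictly largest and strictly smallest. Suppose that $v_+\notin H$. Then the $v_+$-coordinate vanishes on $H$, and so is nonzero at some $x\in L$. But $(1+r)^{-n}M^nx$ tends to a nonzero multiple of $v_+$, which must lie in $H$. Thus $v_+\in H$.

Since $\dim H$ is even, $v_-\in H$ as well. Write $v_-=\lim M^nx_n$ with $x_n\in L$. If $r=1$, this is impossible, because the $v_-$-coordinate vanishes on the range of $M$. If $r\ne1$, then $(1-r)^nM^{-n}$ tends to the spectral projection onto $\mathbb Rv_-$, so $(1-r)^nx_n\to v_-$. This gives $v_-\in L\cap H$, a contradiction.
\end{proof}

\paragraph{The planar example revisited.}
Puig showed that steering fails for
\[
R=\begin{pmatrix}1&\sqrt3\\-\sqrt3&1\end{pmatrix},\qquad
P(x_0,x_1)=x_0,\qquad\Jo u=(u,0),\qquad\Jc h=(0,h).
\]
Change only the source channel, to $\Jo u=(u,-u/\sqrt3)$. Then $A_1=0$ and $G_1=\sqrt3$. Since $R^3=-8I$, we obtain $\kappa_{3k+1}=8^{-k}/\sqrt3$. By Theorem~\ref{thm:shift}(b), no channels make all horizons work for this matrix.

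\section{Conclusion}

The number of outputs that a real or complex matrix can steer with vanishing initial controls is $s(T)$, and a generic output map attains it. For steering at all horizons, the answer is $\widehat s(T)$ when the eigenvalues lie in the ground field. For other real matrices, $\widehat s(T)$ is only an upper bound: the real residual shift with $d=4$ and $\Omega>0$ has $\widehat s=2$ and does not attain it. We have settled the all-horizon problem for real residual shifts, but not for arbitrary real matrices.

\section*{Appendix}
\appendix

\section{Proof of the Factorization of Powers}\label{app:sl2}

Let $\xi,\eta$ be the standard basis of $\mathbb C^2$. Let $\pi$ be the action of $SL_2$ on $\operatorname{Sym}^{\ell-1}\mathbb C^2$, with basis $v_j=\xi^{\ell-1-j}\eta^j$. Put $u_n=\left(\begin{smallmatrix}1&n\\0&1\end{smallmatrix}\right)$. Since $\pi(u_1)v_j=v_j+jv_{j-1}+\cdots$, the operator $\mu\pi(u_1)$ is a single Jordan block for $\mu\ne0$. We may therefore identify each nonsingular block of $M$ with such an operator. Now
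\[
u_n=
\begin{pmatrix}1&0\\1/n&1\end{pmatrix}
\begin{pmatrix}0&n\\-1/n&0\end{pmatrix}
\begin{pmatrix}1&0\\1/n&1\end{pmatrix}.
\]
Let $E_n$ be the image of the outer factor under $\pi$, so that $E_n\to I$. The middle factor sends $\xi$ to $-\eta/n$ and $\eta$ to $n\xi$. It therefore sends $v_j$ to $(-1)^{\ell-1-j}n^{2j-\ell+1}v_{\ell-1-j}$. Multiplying by $\mu^n$ gives the factorization of Lemma~\ref{lem:factor} on this block.

On the nilpotent part take $E_n=I$, and note that $M^n=0$ there for $n\ge d$. For real $M$, choose real bases for the real blocks and conjugate bases for conjugate blocks. All four operators then commute with conjugation, and so act on $\mathbb R^d$.\hfill$\square$

\section{Corners of Powers with Spectrum on a Circle}

\begin{lemma}[Invertible corners]\label{lem:corner}
Let all eigenvalues of an operator $T_0$ on $\F^k$ have modulus $\rho>0$, and let $1\le q\le k$. There are a basis and a constant $C$ such that, for all large $n$, the leading $q\times q$ corner of $T_0^n$ has an inverse of norm at most $n^C\rho^{-n}$.
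\end{lemma}

\begin{proof}
Fix an injective map $J_0:\F^q\to\F^k$. Write $T_0^nJ_0=O_nS_n$, where $O_n$ has orthonormal columns and $S_n$ is square. The Jordan form gives $\|T_0^{-n}\|=O(n^k\rho^{-n})$, so $\|S_n^{-1}\|=O(n^k\rho^{-n})$.

Let $P_0$ be a $q\times k$ matrix with independent standard Gaussian entries in $\F$. Each $P_0O_n$ is then a standard Gaussian square matrix. The norm of a row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as the modulus of a standard Gaussian variable. Hence
\[
\Pr\big(\|(P_0O_n)^{-1}\|>n^2\big)=O(n^{-2}).
\]
By the Borel--Cantelli lemma, $\|(P_0T_0^nJ_0)^{-1}\|=O(n^{k+2}\rho^{-n})$ almost surely. Also, $P_0J_0$ is almost surely invertible. Fix $P_0$ with both properties. In the basis formed by the columns of $J_0$ followed by a basis of $\ker P_0$, the leading corner of $T_0^n$ is $(P_0J_0)^{-1}P_0T_0^nJ_0$, which satisfies the required bound.
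\end{proof}

\end{document}
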